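\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tsp}{\mathsf{T}}

\begin{document}

\title{Capacity of 3D Vertically-Drifted First Arrival Position Channels with Indistinguishable Molecules, to Within a Constant per Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three-dimensional vertically-drifted first arrival position channel when many identical molecules are released at once and the receiver sees only their unordered arrival positions. For dense releases we determine the capacity per unit area to within an absolute constant number of nats per spatial mode, and for dilute releases to within five nats per molecule. Both statements are uniform in the distance $\lambda$ and the normalized drift $u\ge0$. The dense formula is $(L^3+6\lambda uL^2)/(96\pi\lambda^2)$, where $L$ is the logarithm of the number of molecules per mode, and it is asymptotically exact at high density. The converse rests on a singular value inequality that holds for every release pattern. For positive drift, we also show that $n$ molecules under a covariance constraint $\Sigma$ have capacity asymptotic to a constant times $\sqrt n\,(\det\Sigma)^{1/4}$, and we express this constant through the capacity per unit area.
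\end{abstract}

\section{Introduction}

In diffusion-based molecular communication (MC), a transmitter releases molecules into a fluid and a receiver absorbs them. One molecule carries little information, so a useful transmitter releases many. These are usually of the same chemical type, and the receiver cannot tell which arrival came from which release. The likelihood then becomes a sum over all matchings. This is a recognized obstacle to finding the capacity of MC channels \cite{gohari,farsad}.

For first arrival time channels, one molecule gives the additive inverse Gaussian noise channel \cite{srinivas}. For identical molecules, Rose and Mian \cite{rose} bound the capacity through the entropy of the unknown matching, and Eckford and Chae \cite{eckford} find orders of growth in a discrete-time model.

First arrival position (FAP) channels carry the message in the release position instead \cite{pandey}. Lo, Lee and Hsieh \cite{lo} computed the characteristic function (CF) of the vertically-drifted (VDFAP) noise, deduced a weak stability property, and bounded the 3D capacity under a covariance constraint; see also \cite{leeTCOM}. Lee has since found the high-power capacity up to a vanishing error \cite{leeScaling}, and the structure of the optimal input under a radial constraint \cite{leeRings}. These results concern one molecule per channel use. They leave open how much information a transmitter plane can send when molecules are released all over it.

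With many molecules, the FAP channel is a noisy permutation channel with a continuous alphabet. Finite alphabets were treated by Makur \cite{makur} and by Tang and Polyanskiy \cite{tang}. Han and Niles-Weed \cite[Cor.~1.4]{han} bound the capacity for general alphabets by a covering number of the class of output mixtures, plus a correction. To our knowledge, no sharp estimate of that covering number per unit area, or of the capacity itself, has been available for FAP noise.

We treat the 3D channel with distance $\lambda>0$, normalized drift $u\ge0$ toward the receiver, and a receiver that sees positions only. Let $c(\rho)$ be the capacity per unit area with $\rho$ molecules per unit area. Put
\begin{equation}\label{eq:WF}
W(L)=\frac{L^2+4\lambda uL}{16\pi\lambda^2},\qquad
F(L)=\frac{L^3+6\lambda uL^2}{96\pi\lambda^2},
\end{equation}
and let $L>0$ solve $W(L)e^L=\rho$. Here $W(L)$ is the number of usable spatial modes per unit area. Theorem~\ref{thm:main} shows that
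\[
F(L)-W(L)\le c(\rho)\le F(L)+K\,W(L)\qquad(L\ge1),
\]
where $K$ is an absolute constant. It also covers the remaining, dilute, densities. We draw two consequences. At high density, recording arrival times multiplies the capacity by at least $2-o(1)$ (Corollary~\ref{cor:time}). Under the covariance constraint of \cite{lo} with $u>0$, the capacity of $n$ molecules is asymptotic to a constant times $\sqrt n\,(\det\Sigma)^{1/4}$ (Theorem~\ref{thm:cov}), whereas labeled molecules give linear growth.

The main difficulty is the converse. The counting noise depends on the signal, and a transmitter can make it very small on large regions by clustering its molecules. Fourier modes therefore do not diagonalize the problem. We use weak stability to move the receiver continuously away from the transmitter, and we track a Gram determinant along the way. This shows that no release pattern gains more than a constant per mode. The argument borrows the moving weights of Davies \cite{davies}, the volume contraction method of Constantin and Foias \cite{cf}, and the reduction of Li--Yau inequalities \cite{liyau} to the kernel due to Weber and Zacher \cite{wz}.

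Section~\ref{sec:model} gives the system model, and Section~\ref{sec:spec} proves the singular value inequality. Section~\ref{sec:area} bounds the capacity per unit area. Section~\ref{sec:cov} treats the covariance constraint, and Section~\ref{sec:conc} concludes. Supporting calculations are in the appendices.

\section{System Model}\label{sec:model}

The transmitter and the receiver are parallel planes at distance $\lambda$ in a 3D fluid. The diffusion coefficient is $D_0$, and the drift has speed $v\ge0$, directed perpendicularly toward the receiver. We write $u=v/(2D_0)$ for the quantity called $|u|$ in \cite{lo}. We assume the following.
\begin{itemize}
\item In one channel use, molecules are released simultaneously at the points of a finite multiset $X\subset\R^2$, called the \emph{pattern}.
\item The molecules move independently, cross the transmitter plane freely, and are absorbed on reaching the receiver.
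\item The receiver observes the multiset $Y$ of arrival positions, or equivalently their list in uniformly random order.
\end{itemize}

Each molecule is displaced by an independent vector $N$ with density $f_\lambda$, where
\begin{equation}\label{eq:f}
f_t(x)=\frac{t\,(1+uR)}{2\pi R^3}\,e^{-u(R-t)},\qquad R=\sqrt{|x|^2+t^2}.
\end{equation}
By \cite{lo}, the CF of $f_t$ is $e^{-t\psi(\omega)}$ with $\psi(\omega)=\sqrt{|\omega|^2+u^2}-u$. Weak stability is the resulting identity $f_t*f_{t'}=f_{t+t'}$. We set
\[
\Phi=e^{-\lambda\psi},\qquad \kappa_t=\frac ut+\frac3{t^2},\qquad \kappa=\kappa_\lambda .
\]
Up to a constant factor, $1/\kappa$ is the area over which one molecule spreads. The functions in \eqref{eq:WF} satisfy $F'=W/2$ and
\begin{equation}\label{eq:water}
W(L)=\int_{2\lambda\psi\le L}\frac{d\omega}{(2\pi)^2},\qquad
F(L)=\frac12\int\big(L-2\lambda\psi(\omega)\big)_+\frac{d\omega}{(2\pi)^2}.
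\end{equation}

Logarithms are natural, $D(\cdot\|\cdot)$ is relative entropy, and $|X|$ is the number of molecules. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide \emph{absolute} constants. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters.

As in \cite{lo}, capacity means the supremum of mutual information per channel use. Define
\begin{equation}\label{eq:defc}
c_T(\rho)=\frac1{T^2}\sup\big\{I(X;Y):X\subset[0,T)^2,\ \E|X|\le\rho T^2\big\},\qquad
c(\rho)=\lim_{T\to\infty}c_T(\rho).
\end{equation}
The function $c_T$ is concave and nondecreasing, and Lemma~\ref{lem:count} below shows that it is finite. To see that the limit exists, split a pattern into its parts $X_b$ in disjoint tiles, with arrivals $Y_b$. Revealing the tile of origin of each arrival gives parallel channels, so
\begin{equation}\label{eq:split}
I(X;Y)\le\sum_b I(X_b;Y_b).
\end{equation}
With concavity, this gives $T'^2c_{T'}\le\lceil T'/T\rceil^2T^2c_T$. Hence $c_{2T}\le c_T$, and $c=\inf_Tc_T$ exists and is concave.

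\section{Spectral Properties of the VDFAP Noise}\label{sec:spec}

We also use the channel on the torus $\TT=\R^2/T\Z^2$, where $f_t$ stands for the periodized density. Let $P_tg=g*f_t$. The generator of this semigroup is
\[
\cL g(x)=\frac12\int_{\R^2}\big(g(x+z)+g(x-z)-2g(x)\big)J(z)\,dz,\qquad
J(z)=\lim_{t\downarrow0}\frac{f_t(z)}t=\frac{(1+u|z|)e^{-u|z|}}{2\pi|z|^3},
\]
with $J$ computed from the planar density. On $\TT$, the eigenvalues of $-\cL$ are the numbers $\psi(\omega)$ with $\omega\in(2\pi/T)\Z^2$. We list them with multiplicity as $\psi_1\le\psi_2\le\cdots$.

\subsection{Pointwise Inequalities}

The next two lemmas are proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
The planar density satisfies $\kappa_t/6\pi\le f_t(0)=\max f_t\le\kappa_t/2\pi$. On both the plane and the torus:
\begin{enumerate}
\item[(a)] $\nabla^2\log f_t\succeq-\kappa_t\mathbb I$, and $f_t(z)\gtrsim\kappa_te^{-\kappa_t|z|^2/2}$.
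\item[(b)] The divergences between $f_t$ and its translate by $z$ satisfy $D\le\log(1+\chi^2)\le\kappa_t|z|^2$.
\item[(c)] If $\lambda/16\le t\le\lambda$ and $|z|\le2\kappa^{-1/2}$, then $f_{\lambda/32}(x)\lesssim f_t(x+z)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{lemma}[A Li--Yau type inequality]\label{lem:LY}
For every probability measure $\nu$ on $\TT$ and every $t>0$, the density $q=\nu*f_t$ satisfies
\[
\frac{\cL\sqrt q}{\sqrt q}\ \ge\ \frac1{32}\,\frac{\cL q}{q}-\frac4t .
\]
\end{lemma}

\subsection{A Singular Value Inequality}

For a uniform weight, the singular values of $P_\theta$ are $e^{-\theta\psi_k}$. We show that the weights generated by an arbitrary pattern gain at most a constant factor per mode.

\begin{proposition}\label{prop:spec}
Let $\nu$ be a probability measure on $\TT$, let $q_\tau=\nu*f_\tau$, and let $\tau(t)=\lambda-15t/16$. For $0<\theta\le\lambda$, the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $P_\theta:L^2(q_\lambda)\to L^2(q_{\tau(\theta)})$ satisfy
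\begin{equation}\label{eq:spec}
\sum_{k\le m}\log\sigma_k\le\sum_{k\le m}(12-\theta\psi_k)\qquad\text{for all }m\ge1.
\end{equation}
The operator $P_\theta:L^2(1/q_{\tau(\theta)})\to L^2(1/q_\lambda)$ has the same singular values.
\end{proposition}

\begin{proof}
The weights are smooth and positive, so the operators are compact. They are unitarily equivalent to $q_{\tau(\theta)}^{1/2}P_\theta q_\lambda^{-1/2}$ on $L^2(\TT)$ and to its adjoint. This proves the last claim.

Let $g_0$ be a real trigonometric polynomial. Write $g=P_tg_0$, $q=q_{\tau(t)}$, $s=\sqrt q$ and $\varphi=gs$. Since $\cL$ is symmetric,
\[
\frac d{dt}\int g^2q=2\int qg\,\cL g-\frac{15}{16}\int g^2\cL q
=-\mathcal E+\frac1{16}\int\varphi^2\,\frac{\cL q}q,
\]
where $\mathcal E=\iint(g(x)-g(y))^2q(x)J(z)\,dz\,dx$ with $y=x+z$. By symmetry we may replace $q(x)$ in $\mathcal E$ by $(q(x)+q(y))/2$, which is at least $s(x)s(y)$. We then use the ground state identity (cf.\ \cite{fls})
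\[
(g(x)-g(y))^2s(x)s(y)=(\varphi(x)-\varphi(y))^2
+\varphi(x)^2\Big(\frac{s(y)}{s(x)}-1\Big)+\varphi(y)^2\Big(\frac{s(x)}{s(y)}-1\Big).
\]
Integrating over $|z|>\varepsilon$ and letting $\varepsilon\to0$ gives $\mathcal E\ge2\langle\varphi,-\cL\varphi\rangle+2\int\varphi^2\cL s/s$. By Lemma~\ref{lem:LY},
\begin{equation}\label{eq:deriv}
\frac d{dt}\int g^2q\le-2\langle\varphi,-\cL\varphi\rangle+\frac8{\tau(t)}\int\varphi^2 .
\end{equation}

Now take linearly independent real trigonometric polynomials $g_1,\dots,g_m$. Let $\Gamma(t)$ be the Gram matrix of the $P_tg_i$ in $L^2(q_{\tau(t)})$. A fixed change of basis adds a constant to $\log\det\Gamma$, so we may assume $\Gamma(t)=\mathbb I$ when differentiating at a given $t$. The derivative is then $\operatorname{tr}\Gamma'(t)$, and the corresponding $\varphi_i$ are orthonormal in $L^2(\TT)$. By \eqref{eq:deriv} and the variational principle for sums of eigenvalues,
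\[
\frac d{dt}\log\det\Gamma(t)\le-2\sum_{k\le m}\psi_k+\frac{8m}{\tau(t)}.
\]
We have $\int_0^\theta8\,dt/\tau(t)\le\frac{128}{15}\log16<24$. By density, the supremum of $\det\Gamma(\theta)/\det\Gamma(0)$ over the $g_i$ is $\prod_{k\le m}\sigma_k^2$. This gives \eqref{eq:spec}.
\end{proof}

The term $\cL q/(32q)$ in Lemma~\ref{lem:LY} allows the weight to move more slowly than the functions. It keeps $\tau(t)\ge\lambda/16$, which is why the loss is bounded uniformly in $\theta$.

\section{Bounds on the Capacity per Unit Area}\label{sec:area}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $\lambda>0$, $u\ge0$ and $\rho>0$, and define $L>0$ by $W(L)e^L=\rho$. Then
\begin{align}
-W(L)\le c(\rho)-F(L)&\le K\,W(L) &&\text{if }L\ge1,\label{eq:dense}\\
-5\rho\le c(\rho)-\rho\log(\kappa/\rho)&\le3\rho &&\text{if }\rho\le\kappa.\label{eq:dilute}
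\end{align}
\end{theorem}

The two ranges cover all densities, because $eW(1)<\kappa$. Since $F(L)\ge LW(L)/6$, we get $|c(\rho)/F(L)-1|\lesssim1/L$ for $L\ge1$, uniformly from zero drift (Cauchy noise) to strong drift (nearly Gaussian noise). Drift contributes to $F$ at leading order only when $\lambda u$ is at least comparable to $L$. For fixed $\lambda$ and $u$, it is absent from the first two terms as $\rho\to\infty$:
\begin{equation}\label{eq:expansion}
c(\rho)=\frac{\log^3\rho}{96\pi\lambda^2}-\frac{\log^2\rho\,\log\log\rho}{16\pi\lambda^2}+O(\log^2\rho).
\end{equation}

\subsection{Lower Bound}\label{sec:lower}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Write $W=W(L)$ and $n=\lfloor\rho T^2\rfloor$. The set $\{2\lambda\psi\le L\}$ is a disk of radius $k=\sqrt{4\pi W}$. Let $\Omega$ be the set of nonzero points of $(2\pi/T)\Z^2$ in this disk. Let $G=\lfloor kT/\pi\rfloor+1$, and let $x_j$ be the points of the regular $G\times G$ grid in $[0,T)^2$.

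Choose one $\omega$ from each pair $\pm\omega\in\Omega$. The vectors $(\sqrt2G^{-1}\cos\omega^\tsp x_j)_j$ and $(\sqrt2G^{-1}\sin\omega^\tsp x_j)_j$ are orthonormal, and they are orthogonal to the constants. Let $\xi$ be uniform on the intersection of their span with $[-1,1]^{G^2}$. Vaaler's theorem \cite{vaaler} states that every $m$-dimensional central section of such a cube has volume at least $2^m$. Hence $h(\xi)\ge|\Omega|\log2$.

Release $n$ molecules independently, choosing $x_j$ with probability $(1+\xi_j)/G^2$. The coordinates of $\xi$ are the real and imaginary parts of $\hat\xi_\omega=\sqrt2G^{-1}\sum_j\xi_je^{i\omega^\tsp x_j}$. Given $\xi$, the statistic
\[
\frac{\sqrt2\,G}{n}\sum_{y\in Y}\frac{e^{i\omega^\tsp y}}{\Phi(\omega)}
\]
has mean $\hat\xi_\omega$ and variance at most $2G^2/(n\Phi(\omega)^2)$. The Gaussian maximum entropy bound for the estimation error gives
\[
I(X;Y)\ge h(\xi)-h(\xi\mid Y)\ge\frac12\sum_{\omega\in\Omega}\log\frac{2n\,\Phi(\omega)^2}{\pi e\,G^2}.
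\]
As $T\to\infty$, we have $2n/(\pi eG^2)\to e^L/(2e)$. By \eqref{eq:water}, $c(\rho)\ge F(L)-\frac12\log(2e)\,W\ge F(L)-W$.

For \eqref{eq:dilute}, release $n$ independent uniform points in the square. With labels they convey at least $n(\log T^2-h(N))$ nats. Removing the labels loses at most $\log n!$, as in \cite{rose}. Thus $c(\rho)\ge\rho\log(e/\rho)-\rho h(N)$.

It remains to bound $h(N)$. By \eqref{eq:f}, the variable $R=\sqrt{|N|^2+\lambda^2}$ has tail
\begin{equation}\label{eq:tail}
\Pr(R>r)=(\lambda/r)\,e^{-u(r-\lambda)},\qquad r\ge\lambda.
\end{equation}
So $u(R-\lambda)+\log(R/\lambda)$ is a standard exponential variable, and $\log(f_\lambda(0)/f_\lambda(N))$ is at most three times this variable. Hence $h(N)\le3+\log(6\pi/\kappa)$. The bound follows from $2+\log6\pi<5$.
\end{proof}

\subsection{Upper Bound}

We need two preliminary lemmas, proved in Appendix~\ref{app:count}. Let $B(n,S)=\log\binom{n+S-1}{n}$ be the logarithm of the number of ways to place $n$ identical molecules in $S$ cells.

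\begin{lemma}\label{lem:count}
Let exactly $n$ molecules be released in a square or torus that is divided into $S$ square cells of side at most $\kappa^{-1/2}$.
\begin{enumerate}
\item[(a)] $I(X;Y)\le B(n,S)+n$.
\item[(b)] Fix a pattern $X$ with empirical distribution $\mu$, and let $\Pi_X$ be the law of its randomly ordered arrivals. For every probability density $\hat p$,
\[
D(\Pi_X\|\hat p^{\otimes n})\le B(n,S)+2e^2S+nD(\mu*f_\lambda\|\hat p).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:offset}
Tile the plane by squares of side $T_+=T+2\sqrt T$, and release molecules only in the concentric squares of side $T$. Call the difference in $\Z^2$ between the arrival tile and the release tile of a molecule its \emph{offset}. Given $|X|$, the list of offsets, in the order of the arrival list, has entropy at most $\eta(T)\,\E|X|$. Here $\eta(T)\to0$ as $T\to\infty$, and $\eta$ does not depend on the input law.
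\end{lemma}

The core of the converse is the following bound.

\begin{proposition}\label{prop:torus}
Fix $\lambda$, $u$ and $L\ge1$. For all sufficiently large $T$, every $n$, and every random $n$-molecule pattern on $\TT$,
\[
I(X;Y)-T^2F(L)\lesssim T^2W(L)+ne^{-L}.
\]
\end{proposition}

\begin{proof}
We may assume $n\ge1$. Put
\[
W=W(L),\qquad M=\lceil T^2W\rceil,\qquad \delta=\frac\lambda{128L},\qquad \theta=\lambda-2\delta .
\]
From \eqref{eq:WF} we have $\kappa L\lesssim W$ and $\kappa_\delta\lesssim W$. Divide $\TT$ into $S=\lceil T\sqrt\kappa\rceil^2$ equal square cells. For large $T$ we have $S\le2\kappa T^2$, $SL\lesssim M\le2T^2W$, and $f_\delta\le\kappa_\delta$ on $\TT$. The identity $\sum_ne^{B(n,S)}r^n=(1-r)^{-S}$ at $r=\exp(-e^{-L})$ gives
\begin{equation}\label{eq:B}
B(n,S)\le ne^{-L}+S(L+1)\lesssim M+ne^{-L}.
\end{equation}

Let $\mu$ be the empirical distribution of $X$, and let $p=\mu*f_\lambda$. We construct side information $V=(V_1,V_2,V_3)$, independent of $Y$ given $X$, and a density $\hat p$ determined by $V$. As in the covering arguments of \cite{yb,tang}, we then use
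\begin{equation}\label{eq:genie}
I(X;Y)\le I(X;V)+I(X;Y\mid V)\le I(X;V)+\E D(\Pi_X\|\hat p^{\otimes n}).
\end{equation}

\emph{Step 1: a coarse pattern.} Let $V_1$ list the number of molecules in each cell and their barycenter, rounded to a point of the cell within distance $\kappa^{-1/2}e^{-L}$. Then
\[
H(V_1)\le B(n,S)+S(2L+2)\lesssim M+ne^{-L}.
\]
Form $\bar\nu$ from $\mu$ by moving the molecules of each cell to their barycenter, and form $\nu$ in the same way with the rounded barycenters. Set $q=\nu*f_\lambda$ and $q_*=\nu*f_{\tau(\theta)}$.

The cells have squared diameter at most $2/\kappa$. So Jensen's inequality and Lemma~\ref{lem:kernel}(a), applied in each cell, give $p\ge e^{-1}\,\bar\nu*f_\lambda$. Lemma~\ref{lem:kernel}(b) and Pinsker's inequality give $\|\bar\nu*f_\lambda-q\|_1\le\sqrt2e^{-L}$. Therefore
\begin{equation}\label{eq:minor}
\int(q/e-p)_+\le e^{-L}.
\end{equation}

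\emph{Step 2: a small sample.} This step is a form of Maurey's empirical method \cite{pisier}. Draw $M$ independent points from $\mu*f_\delta$, and let $V_2=\hat\mu$ be their empirical distribution. It is the output of a channel of distance $\delta$ whose input consists of $M$ draws from $\mu$. Apply Lemma~\ref{lem:count}(a) to that channel, with $S'=\lceil T\sqrt{\kappa_\delta}\rceil^2\lesssim M$ cells. Since $V_1$ is a function of $X$,
\[
I(X;V_2\mid V_1)\le I(X;V_2)\le(M+S')\log2+M\lesssim M .
\]

Let $p_0=\mu*f_{2\delta}$ and $r=p_0-\hat\mu*f_\delta$. Weak stability gives
\begin{equation}\label{eq:decomp}
p=\hat\mu*f_{\lambda-\delta}+P_\theta r .
\end{equation}
Given $X$, the value $\hat\mu*f_\delta(y)$ is an average of $M$ independent variables in $[0,\kappa_\delta]$ with mean $p_0(y)$. Thus $\E[r(y)^2\mid X]\le\kappa_\delta p_0(y)/M$.

By Lemma~\ref{lem:kernel}(c), $q_*\gtrsim\mu*f_{\lambda/32}=p_0*f_t$, where $t=\lambda/32-2\delta\in[\lambda/64,\lambda/32]$. Since $\kappa_t\asymp\kappa$, Lemma~\ref{lem:kernel}(a) gives $q_*\gtrsim\kappa\int_Qp_0$ on each cell $Q$. Hence $\int p_0/q_*\lesssim S/\kappa\lesssim T^2$. Writing $\|r\|_*^2=\int r^2/q_*$, we conclude that
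\begin{equation}\label{eq:r}
\E\|r\|_*^2\lesssim\kappa_\delta T^2/M\lesssim1 .
\end{equation}

\emph{Step 3: quantizing the remainder.} For each value of $V_1$, fix a singular value decomposition of $P_\theta:L^2(1/q_*)\to L^2(1/q)$. It gives
\[
P_\theta r=\sum_k\sigma_kr_ke_k,\qquad \sum_kr_k^2\le\|r\|_*^2,
\]
with $(e_k)$ orthonormal in $L^2(1/q)$. Put $b_k=e^{L/2}\sigma_k$, and let $m$ be the number of indices with $b_k>1$. Proposition~\ref{prop:spec} gives
\begin{equation}\label{eq:bk}
0\le\sum_{k\le m}\log b_k\le\sum_{k\le m}\big(L/2+12-\theta\psi_k\big).
\end{equation}
In particular, at least half of the indices $k\le m$ have $\theta\psi_k\le L+24$. Counting lattice points by \eqref{eq:water} shows that $m\lesssim M$ for large $T$.

The right side of \eqref{eq:bk} is at most $\sum_{k\ge1}(L/2+12-\theta\psi_k)_+$. Divided by $T^2$, this sum tends to
\[
\frac\theta\lambda\,F\Big(\frac{\lambda(L+24)}\theta\Big)\le F(L+25).
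\]
Also $F(L+25)-F(L)\lesssim W$, because $L\ge1$. So for large $T$, uniformly in $\nu$,
\begin{equation}\label{eq:sum}
\sum_{k\le m}\log b_k-T^2F(L)\lesssim M .
\end{equation}

Let $V_3=(j_k)_{k\le m}$, where $j_k$ is $\sqrt M\,b_kr_k$ rounded toward zero. Any integer variable $j$ has entropy at most $2+\log(1+\E|j|)$. For $b\ge1$ and $y\ge0$ we have $\log(1+by)\le\log b+1+y^2$. Applying both facts conditionally on $V_1$ gives
\[
H(V_3\mid V_1)\le\E\Big[\sum_{k\le m}\log b_k+3m+M\|r\|_*^2\Big].
\]
Combining this with \eqref{eq:r}, \eqref{eq:sum} and Steps 1 and 2, we obtain
\begin{equation}\label{eq:IV}
I(X;V)-T^2F(L)\lesssim M+ne^{-L}.
\end{equation}

\emph{Step 4: the reconstructed density.} Define
\[
p_1=\hat\mu*f_{\lambda-\delta}+\frac{e^{-L/2}}{\sqrt M}\sum_{k\le m}j_ke_k,\qquad
p_2=\max(p_1,q/e),\qquad \hat p=\frac{p_2}{\int p_2}.
\]
These depend only on $V$. By \eqref{eq:decomp}, $\int(p-p_1)^2/q\le e^{-L}(m/M+\|r\|_*^2)$. Using $\log y\le y-1$ twice, we get
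\[
D(p\|\hat p)=\int p\log\frac p{p_2}+\log\int p_2
\le\int\frac{(p-p_2)^2}{p_2}\le e\int\frac{(p-p_1)^2}q+\int(q/e-p)_+ .
\]
For the last step, note that $|p-p_2|\le|p-p_1|$ unless $p_2=q/e>p$, in which case $(p-p_2)^2/p_2\le q/e-p$. By \eqref{eq:minor} and \eqref{eq:r}, $\E D(p\|\hat p)\lesssim e^{-L}$. Lemma~\ref{lem:count}(b) and \eqref{eq:B} now give $\E D(\Pi_X\|\hat p^{\otimes n})\lesssim M+ne^{-L}$. Inserting this and \eqref{eq:IV} in \eqref{eq:genie} proves the bound. None of the conditions on $T$ involved $n$ or the input law.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Take an input admissible in \eqref{eq:defc}. The number of molecules has entropy at most $1+\log(1+\rho T^2)=o(T^2)$. Center the square in a tile of side $T_+$. The list of arrivals is determined by its reduction modulo $T_+$ together with the offsets. Condition on $|X|$, and apply Proposition~\ref{prop:torus} on the torus of side $T_+$ and Lemma~\ref{lem:offset}. For an absolute constant $K_0$, this gives
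\[
T^2c_T(\rho)\le T_+^2F(L)+K_0\big(T_+^2W(L)+\rho T^2e^{-L}\big)+\eta(T)\rho T^2+o(T^2).
\]
Since $\rho e^{-L}=W(L)$, letting $T\to\infty$ proves \eqref{eq:dense}.

For \eqref{eq:dilute}, use Lemma~\ref{lem:count}(a) with $S\sim\kappa T^2$ and the bound $B(n,S)\le n+n\log(1+S/n)$, which is concave and increasing in $n$. We get $c(\rho)\le\rho\log(1+\kappa/\rho)+2\rho$. For $\rho\le\kappa$, this is at most $\rho\log(\kappa/\rho)+3\rho$.
\end{proof}

\subsection{The Value of Arrival Times}

For one molecule and $u>0$, observing the arrival time adds a bounded number of nats, whatever the power \cite{leeScaling}. For many molecules the gain is multiplicative. Define $c^{\rm time}$ as in \eqref{eq:defc} for a receiver that also sees the travel time of each arrival. The release remains simultaneous, so the times alone carry no information.

\begin{corollary}\label{cor:time}
For fixed $\lambda>0$ and $u\ge0$, we have $\liminf_{\rho\to\infty}c^{\rm time}(\rho)/c(\rho)\ge2$.
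\end{corollary}

\begin{proof}
Let $\Theta$ be $2D_0$ times the travel time. Given $\Theta$, the displacement is centered Gaussian with covariance $\Theta\mathbb I$, so $\E e^{-\Theta|\omega|^2/2}=\Phi(\omega)$. In Section~\ref{sec:lower}, replace $e^{i\omega^\tsp y}/\Phi(\omega)$ by $e^{i\omega^\tsp y-\Theta|\omega|^2/2}/\Phi(\sqrt2\omega)$. The mean is unchanged, and the second moment becomes $1/\Phi(\sqrt2\omega)$. Now $\Phi(\sqrt2\omega)$ is the squared CF for the parameters $(\lambda/\sqrt2,u/\sqrt2)$. Hence $c^{\rm time}$ obeys the lower bound in \eqref{eq:dense} with these parameters, which is asymptotic to $\log^3\rho/(48\pi\lambda^2)$. Compare with \eqref{eq:expansion}.
\end{proof}

\section{Capacity under the Covariance Constraint}\label{sec:cov}

For $\Sigma\succ0$, let
\[
C_n(\Sigma)=\sup\Big\{I(X;Y):|X|=n,\ \frac1n\,\E\sum_{x\in X}xx^\tsp\preceq\Sigma\Big\}.
\]
The capacity bounded in \cite{lo} is $C_1(\Sigma)$.

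\begin{theorem}\label{thm:cov}
Fix $\lambda>0$, $u>0$ and $\Sigma\succ0$. Then
\[
\lim_{n\to\infty}\frac{C_n(\Sigma)}{\sqrt n}=2\sqrt{\pi\Xi}\,(\det\Sigma)^{1/4},
\qquad\text{where}\quad \Xi=\int_0^\infty c'(\rho)^2\,d\rho\asymp\frac{3+\lambda u}{\lambda^2}.
\]
\end{theorem}

Write $\|x\|_\Sigma^2=x^\tsp\Sigma^{-1}x$, and let $a=\pi\sqrt{\det\Sigma}$ be the area of $\{\|x\|_\Sigma\le1\}$. The claimed limit is $2\sqrt{a\Xi}$. Let $c_T^*(s)=\sup_{\rho\ge0}(c_T(\rho)-s\rho)$. Appendix~\ref{app:conj} shows that $c$ is continuous with $c(0)=0$, that $\Xi\asymp\kappa$, and that
\begin{equation}\label{eq:conj}
c_T^*(s)=O(s^{-2/3})\quad(s\to0),\qquad
\lim_{j\to\infty}\int_0^\infty c_{2^j}^*(s)\,ds=\frac\Xi2 .
\end{equation}

\subsection{Lower Bound}

We spread $O(\sqrt n)$ active molecules over a region of diameter $O(n^{1/4})$, and release all the others at the origin.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:cov}]
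Fix $T\ge1$, $\varepsilon>0$ and a step function $\varrho\ge0$ with positive integral and compact support in $(0,\infty)$. Put $\beta=(\frac a2\int s\varrho(s)\,ds)^{1/2}$. Use the tiles of Lemma~\ref{lem:offset}, with centers $x_b$, and set $\rho_b=\varrho(\beta n^{-1/2}\|x_b\|_\Sigma^2)$.

Since $c_T\ge c$, we can choose independent patterns $X_b$ in the inner squares with $\E|X_b|\le\rho_bT^2$ and $I(X_b;Y_b)\ge(1-\varepsilon)T^2c(\rho_b)$. Up to translation, only finitely many laws are needed. We may take $|X_b|$ bounded: replace very large patterns by the empty one and use the lower semicontinuity of mutual information. So there are $O(\sqrt n)$ active molecules, and the remaining ones are released at the origin.

With $\alpha=T^2/T_+^2<1$, Riemann sums give
\[
\E\sum_{x\in X}xx^\tsp\preceq(\alpha+o(1))\,n\Sigma,\qquad
\sum_bI(X_b;Y_b)\ge(1-\varepsilon)(\alpha+o(1))\frac{a\sqrt n}\beta\int_0^\infty c(\varrho(s))\,ds .
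\]
In particular the input is admissible for large $n$.

The receiver recovers every $Y_b$ once it is told which arrivals are active and what their offsets are. The active molecules start at distance of order $n^{1/4}$ from the origin. Since $u>0$, \eqref{eq:tail} shows that with probability $1-o(1/n)$ no molecule is displaced by half that distance. By Fano's inequality, identifying the active arrivals costs $O(1)$ nats. By Lemma~\ref{lem:offset}, their offsets cost at most $\eta(T)(a\sqrt n/\beta)(\int\varrho+o(1))$ nats. So $I(X;Y)$ is at least $\sum_bI(X_b;Y_b)$ minus these two costs. Letting $n\to\infty$, then $T\to\infty$ and $\varepsilon\to0$, gives
\[
\liminf_{n\to\infty}\frac{C_n(\Sigma)}{\sqrt n}\ge\frac a\beta\int_0^\infty c(\varrho(s))\,ds .
\]
Finally, let $\varrho$ increase almost everywhere to $\varrho_*(s)$, the length of $\{\rho:c'(\rho)>s\}$. By Fubini's theorem, $\int s\varrho_*(s)\,ds=\Xi/2$ and $\int c(\varrho_*(s))\,ds=\Xi$. The right side therefore tends to $2\sqrt{a\Xi}$.
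\end{proof}

\subsection{Upper Bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:cov}]
Tile the plane by squares $b$ of side $T=2^j$. For $\beta>0$, let $s_b=\beta n^{-1/2}\inf_{x\in b}\|x\|_\Sigma^2+n^{-2/3}$. The constraint implies $\E\sum_{x\in X}\|x\|_\Sigma^2\le2n$. By \eqref{eq:split},
\[
I(X;Y)\le\sum_b\big(s_b\E|X_b|+T^2c_T^*(s_b)\big)\le2\beta\sqrt n+n^{1/3}+T^2\sum_bc_T^*(s_b).
\]
For fixed $\varepsilon>0$, at most $(1+\varepsilon)ar/T^2+O(1)$ closed tiles meet $\{\|x\|_\Sigma^2\le r\}$, uniformly in $r\ge0$. Since $c_T^*$ is nonnegative and nonincreasing,
\[
T^2\sum_bc_T^*(s_b)\le(1+\varepsilon)\frac{a\sqrt n}\beta\int_0^\infty c_T^*(s)\,ds+O\big(c_T^*(n^{-2/3})\big).
\]
The last term is $O(n^{4/9})$ by \eqref{eq:conj}. Letting $n\to\infty$, then $\varepsilon\to0$ and $j\to\infty$, gives $\limsup C_n(\Sigma)/\sqrt n\le2\beta+a\Xi/(2\beta)$. Take $\beta=\sqrt{a\Xi}/2$.
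\end{proof}

\section{Conclusion}\label{sec:conc}

For the 3D VDFAP channel with densely released identical molecules, the CF of one displacement determines the capacity per unit area to within a constant per mode, at every drift toward the receiver. Randomly modulating the release density on a grid attains this accuracy. Exact placement and clustering of molecules cannot gain more than a constant per mode over it. With positive drift and a covariance constraint, the capacity grows as the square root of the number of molecules.

The constant $K$ produced by the proof is large, and we have not optimized it. We have determined $\Xi$ explicitly only up to absolute factors. We have also not proved a converse to Corollary~\ref{cor:time}, or treated transmitters that modulate release times as well as positions.

\appendices

\section{Derivation of the Pointwise Inequalities}\label{app:kernel}

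Let $\gamma(R)=u^2/(1+uR)+3/R^2$. This function is decreasing, and $u/R\le\gamma(R)\le u/R+3/R^2$. Differentiating \eqref{eq:f} on the plane gives
\begin{gather}
\nabla\log f_t=-\gamma(R)\,x,\qquad
\nabla^2\log f_t=-\gamma(R)\,\mathbb I-\frac{\gamma'(R)}R\,xx^\tsp\succeq-\kappa_t\mathbb I,\label{eq:hess}\\
\partial_t\log f_t=\frac1t+u-t\gamma(R)\le\frac1t+u\Big(1-\frac tR\Big)\le\frac1t+\frac{u|x|^2}{R^2}.\label{eq:dt}
\end{gather}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The planar density is radially decreasing, with $f_t(0)=(1+ut)/(2\pi t^2)$. This gives the first claim, and \eqref{eq:hess} gives (a) on the plane. Each function $x\mapsto f_t(x-y)e^{\kappa_t|x|^2/2}$ is log-convex, and so is any convergent sum of them. Hence (a) also holds on the torus.

By (a), $f_t(y)^2\le f_t(y+z)f_t(y-z)e^{\kappa_t|z|^2}$. Dividing by $f_t(y-z)$ and integrating gives (b).

For (c), put $t_0=\lambda/32$, $R_0=\sqrt{|x|^2+t_0^2}$ and $R_1=\sqrt{|x+z|^2+t^2}$. Since $t-t_0\ge\lambda/32$,
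\[
|R_1-R_0|\le\sqrt{|z|^2+(t-t_0)^2}\le t-t_0+16|z|^2/\lambda .
\]
We have $|z|^2\le4\lambda^2$ and $u|z|^2\le4\lambda$. Hence $R_1\asymp R_0$ and $u(R_1-t)\le u(R_0-t_0)+64$. Now \eqref{eq:f} gives (c) on the plane, and summing over periods gives it on the torus.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LY}]
First consider the planar kernel $f=f_t$. Fix $x$ and let $w=-\gamma(R)x/2$. By \eqref{eq:hess}, $\sqrt{f(x\pm z)/f(x)}\ge\exp(\pm w^\tsp z-\kappa_t|z|^2/4)$. Therefore
\[
\frac{\cL\sqrt f}{\sqrt f}\ge\int\Big(\cosh(w^\tsp z)\,e^{-\kappa_t|z|^2/4}-1\Big)J(z)\,dz\ge I_1-I_2,
\]
where
\[
I_1=\frac12\int(w^\tsp z)^2e^{-\kappa_t|z|^2/4}J(z)\,dz,\qquad
I_2=\int\min\big(1,\kappa_t|z|^2/4\big)J(z)\,dz .
\]
The radial part of $J(z)\,dz$ is $(1+ur)e^{-ur}r^{-2}dr$. Since $\min(1,\kappa_tr^2/4)\le ur^2/(4t)+\min(1,r^2/t^2)$ and $(1+ur)e^{-ur}\le1$, we get $I_2\le1/(2t)+2/t\le3/t$.

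If $ut\ge1$, then $\kappa_t\le4u^2$, and
\[
I_1\ge\frac{|w|^2}{4u}\int_0^\infty(1+r)e^{-r-r^2}dr\ge\frac{|w|^2}{8u}\ge\frac{u|x|^2}{32R^2}.
\]
If $ut<1$, then $u|x|^2/R^2\le1/t$ and $I_1\ge0$. In both cases \eqref{eq:dt} gives $I_1\ge\frac1{32}(\partial_t\log f-2/t)$. Hence
\begin{equation}\label{eq:LYkernel}
\sqrt f\,\cL\sqrt f\ge\frac1{32}\,\partial_tf-\frac4t\,f .
\end{equation}

Now lift $\nu$ to a periodic measure on the plane. By Cauchy--Schwarz,
\[
\sqrt{q(x)q(x+z)}\ge\int\sqrt{f(x-y)f(x+z-y)}\,\nu(dy),
\]
with equality at $z=0$. It follows that $\sqrt q\,\cL\sqrt q\ge\nu*(\sqrt f\,\cL\sqrt f)$. The integrals may be exchanged because the symmetrized integrand is at least $-f(x-y)\min(1,\kappa_t|z|^2/4)J(z)$, which is integrable. Finally, $\partial_t\log f_t$ is bounded, locally uniformly in $t$, so $\nu*\partial_tf=\partial_tq=\cL q$. Convolving \eqref{eq:LYkernel} with $\nu$ completes the proof.
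\end{proof}

\section{Proofs of the Counting Lemmas}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
(a) The cell counts $(n_Q)$ have entropy at most $B(n,S)$. Given the counts, compare the output law with the one obtained by moving every molecule to the center of its cell. By Lemma~\ref{lem:kernel}(b) and data processing, the divergence is at most $n$.

(b) Let $p=\mu*f_\lambda$. Every coordinate of $\Pi_X$ has density $p$, so
\[
D(\Pi_X\|\hat p^{\otimes n})=D(\Pi_X\|p^{\otimes n})+nD(p\|\hat p).
\]
We use the following consequence of \cite[Thm.~1.2(3)]{han}. Suppose that $k$ distributions have pairwise $\chi^2$ divergences at most $\Delta$. Draw one sample from each, independently, and permute the samples uniformly. Then the $\chi^2$ divergence of this list from $k$ independent samples of the average distribution is at most $(1+\Delta)^{1+\Delta}-1$. For the molecules of one cell, Lemma~\ref{lem:kernel}(b) allows $\Delta=e^2-1$, so the relative entropy is at most $2e^2$.

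Mark each arrival with its cell of origin. Compare the marked list with $n$ independent marked points, each with mark $Q$ with probability $n_Q/n$ and position drawn from the average arrival density of that cell. The divergence between the two sequences of marks is minus the logarithm of the multinomial probability of the counts $(n_Q)$. These counts are the most likely ones \cite[Sec.~11.1]{ct}, so this divergence is at most $B(n,S)$. Given the marks, the cells are independent under both laws, and each contributes at most $2e^2$. Erasing the marks gives $D(\Pi_X\|p^{\otimes n})\le B(n,S)+2e^2S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
Fix $0<\varepsilon<1$. Define a distribution on $\Z^2$ by $w(0)=1-\varepsilon$ and $w(j)=\varepsilon|j|^{-3}/Z$ for $j\ne0$, where $Z=\sum_{j\ne0}|j|^{-3}$. The entropy in question is at most the expected sum of $-\log w(j)$ over all offsets. For $T\ge1$, a nonzero offset $j$ requires $|N|\ge\sqrt T$ and satisfies $|j|\le2+|N|$. So each molecule contributes at most
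\[
-\log(1-\varepsilon)+\E\Big[\big(\log(Z/\varepsilon)+3\log(2+|N|)\big)\mathbf 1\{|N|\ge\sqrt T\}\Big].
\]
By \eqref{eq:tail}, $\E\log(2+|N|)<\infty$, also when $u=0$. The expectation therefore vanishes as $T\to\infty$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{Integrability of the Conjugate Capacity}\label{app:conj}

Fix $T$, and first take exactly $n$ molecules in $[0,T)^2$, with $n$ large. Cut the square into $O(\ell^{-2})$ subsquares of side at most $\ell=n^{-1/6}$. Let $V$ list their counts and their barycenters rounded to within $\ell^2$, so that $H(V)=O(\ell^{-2}\log n)$. Let $p$ be the average arrival density, and let $\hat p$ be the average arrival density after the molecules are moved to the rounded barycenters.

By \eqref{eq:hess}, the gradient and the Hessian of $\log f_\lambda$ are bounded. Taylor expansion around each barycenter gives $p/\hat p=1+O(\ell^2)$ uniformly, so $D(p\|\hat p)=O(\ell^4)$. By \eqref{eq:genie} and Lemma~\ref{lem:count}(b), $I(X;Y)=O(n^{1/3}\log n)$. Conditioning on $|X|$ and using Jensen's inequality, we get $c_T(\rho)=O(\rho^{2/5})$ as $\rho\to\infty$. Hence $c_T^*(s)=O(s^{-2/3})$ as $s\to0$.

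Next, Lemma~\ref{lem:count}(a) and $B(n,S)\le n\log S$ give $I(X;Y)\le H(|X|)+(1+\log S)\,\E|X|$. For $s'>0$ we have $H(|X|)-s'\E|X|\le-\log(1-e^{-s'})$. Hence $c_T^*(s)=O(e^{-s})$ as $s\to\infty$, and $c_T(0+)=0$. So $c_T^*$ is integrable, and both $c_T$ and $c$ are continuous on $[0,\infty)$ and vanish at $0$.

The functions $c_{2^j}$ decrease to $c$, and the convergence is locally uniform by Dini's theorem. They are bounded by $c_1(\rho)=o(\rho)$. Therefore $c_{2^j}^*(s)$ decreases to
\[
\sup_{\rho\ge0}\big(c(\rho)-s\rho\big)=\int_0^\infty(c'(\rho)-s)_+\,d\rho .
\]
Dominated convergence and Fubini's theorem give the limit in \eqref{eq:conj}.

It remains to estimate $\Xi$. Concavity gives $c'(\rho)\le c(\rho)/\rho$. For $\rho\le\kappa$, this is at most $3+\log(\kappa/\rho)$ by \eqref{eq:dilute}. For $\rho\ge\kappa$, we have $L\ge1$ and $\kappa\lesssim W(L)\lesssim\kappa L^2$. Then $L\lesssim\log(2\rho/\kappa)$, and \eqref{eq:dense} gives $c(\rho)\lesssim\kappa\log^3(2\rho/\kappa)$. Integrating these bounds gives $\Xi\lesssim\kappa$. Conversely, at $\rho=e^{-6}\kappa$ we have $c(\rho)\ge\rho$ by \eqref{eq:dilute}. By Cauchy--Schwarz, $\Xi\ge c(\rho)^2/\rho\ge e^{-6}\kappa$.

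\end{document}
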